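\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\fat}{fat}

\begin{document}
\title{Sharp generalization error of the infoGAN objective for two-layer networks with non-decreasing activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without its latent code, infoGAN leads to a minimax problem with a regularized generator. The difference between the empirical and population objectives is usually bounded through the Rademacher complexity of the discriminator composed with the generator. For two-layer networks with non-decreasing activations, this complexity need not tend to zero. We prove a two-sided bound, uniform over the generator class, in which the composed class does not appear. For two-layer generators of any width, with $n$ observations and $m$ latent samples of dimension $k\ge2$, the error is $O(n^{-1/2}+m^{-(k+1)/(3k+1)})$ whenever the projections of the data have uniformly bounded densities. A matching lower bound holds, with no logarithmic gap. More generally, we determine the worst-case rate in terms of the H\"older exponent of the activation and the regularity of the data. The rate is exact below a critical line, and parametric up to one logarithm on and above it.
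\end{abstract}

\section{Introduction}
InfoGAN \cite{Chen} adds a mutual information penalty to the Generative Adversarial Network (GAN) of \cite{Good}. Hasan and Muia \cite{HM} studied a version without latent code, in which the penalty acts on the generator alone. Their main theorem bounds the empirical minimax value minus the population value by the Rademacher complexities of the discriminator class $D$, the generator class $G$ and the composition $D\circ G$. They apply it to two-layer networks whose activations are Lipschitz or non-decreasing.

Generalization in the neural network distance was introduced in \cite{Arora} and related to Rademacher complexity in \cite{Zhang}. The analyses in \cite{Liang,Ji,Huang,Birrell} also account for a finite latent sample, through the Rademacher complexity or the pseudo-dimension of $D\circ G$. This gives the rate $m^{-1/2}$ for norm-bounded Lipschitz networks, and for standard networks of fixed size. It does not settle the non-decreasing case of \cite{HM}, where the width is unrestricted. For step activations, the Rademacher complexity of $D\circ G$ stays bounded away from zero (Remark \ref{r:comp}).

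The closest result that applies in this situation is due to Koltchinskii and Panchenko \cite{KP}. For a function class with entropy exponent $p<2$, they prove that the empirical distribution functions converge uniformly in L\'evy distance at the rate $m^{-1/(2+p)}$, and that this is optimal in general. Two-layer generators on $\R^k$ have $p=2k/(k+1)$. For data with bounded projection densities, their theorem therefore gives the rate $m^{-(k+1)/(4k+2)}$ for the objective. Uniform bounds in Kolmogorov distance, such as \cite{BaM}, assume regularity of the distributions of all the functions in the class. A generator class has no such regularity, since its outputs can have atoms.

We show that the true rate is $m^{-1/(1+p)}=m^{-(k+1)/(3k+1)}$. The main observation is that an optimal discriminator cannot be improved by shifting its bias. On one side of its threshold, the generated distribution therefore has no more mass than the data. This provides a one-sided margin condition, of the kind assumed in classification \cite{MT}, for every generator.

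The contributions and the plan of the paper are as follows.
\begin{itemize}
\item Section 2 defines the objective function and the generalization error.
\item Section 3 proves the main bound, which holds for every bounded generator class and does not involve $D\circ G$.
\item Section 4 applies it to two-layer generators. For Lipschitz generator activations the exponent does not depend on the dimension. For non-decreasing activations we prove matching upper and lower bounds.
\item Section 5 concludes and states what is left open.
\end{itemize}

\section{Objective Function without Latent Code}
Let $X,X_1,\dots,X_n$ have law $P$ on $\R^d$, and let $Z_1,\dots,Z_m$ have law $Q$ on a latent space. All these variables are independent. We write $P_n,Q_m$ for the empirical measures and $\mu f=\int f\,d\mu$. Let $G$ be a class of maps from the latent space to $[-B,B]^d$, let $\bar g$ be the average of the coordinates of $g$, and let $\lambda\ge0$. Put
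\begin{align*}
L(g)&=\sup_{f\in D}\,[Pf-Q(f\circ g)]-\lambda Q\bar g, & d_I(D,G)&=\inf_{g\in G}L(g),\\
\hat L(g)&=\sup_{f\in D}\,[P_nf-Q_m(f\circ g)]-\lambda Q_m\bar g, & d_I(\hat D,\hat G)&=\inf_{g\in G}\hat L(g).
\end{align*}
For $d=1$ these are the objectives of \cite{HM}. We study the generalization error
\[
\Err=\sup_{g\in G}|\hat L(g)-L(g)|.
\]
It bounds $|d_I(\hat D,\hat G)-d_I(D,G)|$. It also controls the trained generator, since every minimizer $\hat g$ of $\hat L$ satisfies $L(\hat g)\le d_I(D,G)+2\Err$.

Fix $V\ge1$ and a non-decreasing $s_1:\R\to[0,1]$, possibly discontinuous. The discriminator class is
\begin{equation}\label{D}
D=\Big\{x\mapsto w_0+\sum_{i=1}^l w_is_1(v_i\cdot x+b_i):\ l\in\mathbb N,\ \sum_{i=0}^l|w_i|\le V,\ \|v_i\|_1\le V,\ b_i\in\R\Big\}.
\end{equation}
This differs from \cite{HM} in two ways. We bound the sum of the outer weights, as in \cite{AB}, because bounding each weight separately leaves the class unbounded. We also leave the hidden biases free (see Remark \ref{r:bias}).

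The Rademacher complexity is $\Rad_n(F)=\E\sup_{f\in F}\frac1n\sum_i\sigma_if(X_i)$, with independent uniform signs $\sigma_i$. We define $\Rad_m$ in the same way from the $Z_i$. We write $\N_\infty(F,t)$ for the covering number of $F\subset\R^N$ in the maximum norm. For a function class, $\N_\infty(F,t,N)$ is the largest such number over restrictions to at most $N$ points. Suprema are assumed measurable.

\section{Bound of objective function difference}
The generator enters the bound only through its projections
\[
H=\{\theta\cdot g:\ g\in G,\ \|\theta\|_1=1\}.
\]
The activation and the data enter through two moduli,
\begin{align*}
\kappa(u)&=\sup_{t\in\R}\,[s_1(t+Vu)-s_1(t)],\\
\omega(u)&=\sup_{\|v\|_1\le V,\ b\in\R}\E\,[s_1(v\cdot X+b+u\|v\|_1)-s_1(v\cdot X+b)].
\end{align*}
Clearly $\omega\le\kappa\le1$. The formula $s_1(y)=\int_0^1\one\{s_1(y)>t\}\,dt$ writes $s_1$ as a mixture of indicators of half-lines. Hence
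\begin{equation}\label{conc}
\omega(u)\le\|s_1\|_\infty\sup_{\|\theta\|_1=1,\ t\in\R}\Pr(t\le\theta\cdot X\le t+u).
\end{equation}

\begin{theorem}\label{T1}
Let $0<\gamma\le4B$ and $u_j=2^j\gamma$, and let $J$ be the largest integer with $u_J\le8B$. Put
\[
\omega_j=\omega(u_j)+\tfrac1m,\qquad \kappa_j=\kappa(u_j)+\tfrac1m,\qquad K_j=\log\big(18m^4\,\N_\infty(H,u_j/8,2m)\big),
\]
\[
\Gamma(\gamma)=3\omega_0+10\sum_{j=1}^J\Big(\sqrt{\frac{\omega_j\kappa_jK_j}{m}}+\frac{\kappa_jK_j}{m}\Big).
\]
Then
\begin{equation}\label{main}
\E\,\Err\le2\Rad_n(D)+2\lambda\Rad_m(H)+V\,\Gamma(\gamma).
\end{equation}
Moreover, with probability at least $1-\delta$,
\begin{equation}\label{tail}
\Err\le\E\,\Err+\sqrt{\Big(\frac{V^2}{n}+\frac{(V+2\lambda B)^2}{m}\Big)\frac{\log(1/\delta)}2}.
\end{equation}
\end{theorem}

\begin{proof}
Every $f\in D$ has oscillation at most $V$. Changing one $X_i$ therefore changes $\Err$ by at most $V/n$, and changing one $Z_i$ changes it by at most $(V+2\lambda B)/m$. McDiarmid's inequality gives \eqref{tail}. We prove \eqref{main} in four steps.

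\emph{Step 1: reduction to one unit.} Let $s=\lfloor ms_1\rfloor/m$. Let $U$ consist of the functions $y\mapsto s(ry+b)$ and $y\mapsto1-s(-ry+b)$, where $0\le r\le V$ and $b\in\R$. These functions are non-decreasing, and $U$ is invariant under translations. Since $0\le s_1-s<1/m$, for $\varphi\in U$ and $\|\theta\|_1=1$ we have
\begin{equation}\label{moduli}
\varphi(y+u_j)-\varphi(y)\le\kappa_j,\qquad \E[\varphi(\theta\cdot X+u_j)-\varphi(\theta\cdot X)]\le\omega_j.
\end{equation}
The function $s$ has at most $m$ jumps. For fixed $y_1,\dots,y_{2m}$, the vector $(s(ry_i+b))_i$ is thus determined by the face containing $(r,b)$ in an arrangement of at most $2m^2$ lines. An arrangement of $l$ lines has at most $2l^2+1$ faces of all dimensions. So $U$ has at most $18m^4$ restrictions to any $2m$ points.

For a probability measure $\mu$ on the latent space, define
\[
\Delta_g(\mu)=\sup_{\varphi\in U,\ \|\theta\|_1=1}[\mu\varphi(\theta\cdot g)-\E\varphi(\theta\cdot X)]
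=\sup_{\|v\|_1\le V,\ b}|\mu s(v\cdot g+b)-\E s(v\cdot X+b)|.
\]
The supremum of a linear functional over $D$ reduces to single units. Hence $V\Delta_g(\mu)$ is within $V/m$ of $\sup_{f\in D}[Pf-\mu(f\circ g)]$. The classes $D$ and $H$ are symmetric, so symmetrization gives
\begin{equation}\label{split}
\E\,\Err\le2\Rad_n(D)+2\lambda\Rad_m(H)+\frac{2V}m+V\,\E\sup_g|\Delta_g(Q)-\Delta_g(Q_m)|.
\end{equation}

\emph{Step 2: optimality gives a margin condition.} Fix $c_1,\dots,c_J\in(0,1]$ and define
\[
W(\mu,\nu)=\sup_{\varphi\in U,\ h\in H}\Big\{\mu\varphi(h)-\nu\varphi(h+\gamma)-\sum_{j=1}^Jc_j\,\mu[\varphi(h+u_j)-\varphi(h)]\Big\}.
\]
Taking $\varphi$ constant shows that $W\ge0$. Let $(\varphi,\theta)$ attain $\Delta_g(\mu)$ up to $\eta>0$, and put $h=\theta\cdot g$. The pair $(\varphi(\cdot+u_j),\theta)$ competes in the same supremum. Therefore
\[
\mu[\varphi(h+u_j)-\varphi(h)]\le\E[\varphi(\theta\cdot X+u_j)-\varphi(\theta\cdot X)]+\eta\le\omega_j+\eta.
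\]
Using this, the definition of $W$, and \eqref{moduli} with $j=0$, we get
\begin{align*}
\Delta_g(\mu)-\eta&\le\mu\varphi(h)-\E\varphi(\theta\cdot X)\\
&\le\big[\nu\varphi(h+\gamma)-\E\varphi(\theta\cdot X+\gamma)\big]+\omega_0+W(\mu,\nu)+\sum_jc_j(\omega_j+\eta).
\end{align*}
The bracket is at most $\Delta_g(\nu)$. Let $\eta\to0$, and apply the result to $(\mu,\nu)=(Q,Q_m)$ and to $(Q_m,Q)$. Let $Q_m'$ be the empirical measure of an independent sample $Z_1',\dots,Z_m'$. By Jensen's inequality, both $\E W(Q,Q_m)$ and $\E W(Q_m,Q)$ are at most $\E W(Q_m',Q_m)$. Thus
\begin{equation}\label{reduce}
\E\sup_g|\Delta_g(Q)-\Delta_g(Q_m)|\le\omega_0+\sum_jc_j\omega_j+2\,\E W(Q_m',Q_m).
\end{equation}

\emph{Step 3: chaining from above.} Condition on the unordered pairs $\{Z_i,Z_i'\}$, and work on the set of these points. For $0\le j<J$, fix a minimal cover of $H$ of radius $u_j/4$ in the maximum norm. For $j=J$ use the cover $\{0\}$, which is valid because $u_J>4B$. Given $\varphi$ and $h$, let $h_j$ approximate $h$ in the $j$th cover, and put $F_j=\varphi(h_j+3u_j/4)$. Then
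\[
\varphi(h+u_j/2)\le F_j\le\varphi(h+u_j).
\]
In particular $\varphi(h)\le F_0\le\varphi(h+\gamma)$. The increments $T_j=F_j-F_{j-1}$ satisfy
\[
0\le T_j\le\varphi(h+u_j)-\varphi(h)\le\kappa_j.
\]
By the count in Step 1, $T_j$ ranges over a family $\mathcal T_j$ of at most $e^{2K_j}$ functions. Since $F_J$ is constant,
\[
Q_m'\varphi(h)-Q_m\varphi(h+\gamma)\le(Q_m'-Q_m)F_0=\sum_{j=1}^J(Q_m-Q_m')T_j.
\]
Consequently
\begin{equation}\label{chain}
W(Q_m',Q_m)\le\sum_{j=1}^J\max_{T\in\mathcal T_j}\big[(Q_m-Q_m')T-c_jQ_m'T\big].
\end{equation}

\emph{Step 4: one level of the chain.} We use the offset argument for finite classes (compare \cite{LRS}). Fix $T\in\mathcal T_j$, and let $x,y\in[0,\kappa_j]$ be its values on the $i$th pair. The contribution of that pair to $m$ times the bracket in \eqref{chain} is
\[
\xi_i=\sigma_i(1+c_j/2)(x-y)-c_j(x+y)/2,
\]
where the independent uniform signs $\sigma_i$ record the order of the pairs. Take $t=4c_j/(9\kappa_j)$. Since $(x-y)^2\le\kappa_j(x+y)$,
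\[
\E e^{t\xi_i}\le\exp\Big(\tfrac98t^2\kappa_j(x+y)-\tfrac12tc_j(x+y)\Big)=1.
\]
The $j$th maximum in \eqref{chain} therefore has expectation at most $2K_j/(tm)=9\kappa_jK_j/(2c_jm)$. Choose $c_j=\min\{1,\sqrt{\kappa_jK_j/(m\omega_j)}\}$. Then
\[
c_j\omega_j+\frac{9\kappa_jK_j}{c_jm}\le10\sqrt{\frac{\omega_j\kappa_jK_j}m}+\frac{9\kappa_jK_j}m.
\]
Inserting this in \eqref{reduce} and \eqref{split}, and using $2/m\le2\omega_0$, proves \eqref{main}.
\end{proof}

\begin{remark}\label{r:bias}
Free biases are used only in Step 2. If the biases are constrained as in \cite{HM}, we may bound every increment in that step by $\kappa_j$. The theorem then holds with $\omega$ replaced by $\kappa$. For $s_1(t)=\one\{t>0\}$, the constraint does not change the class at all.
\end{remark}

Theorem 3.1 of \cite{HM} concerns only the signed difference $d_I(\hat D,\hat G)-d_I(D,G)$. Its negative terms cannot be kept: for $D=\{0\}$ and $G=\{\pm1\}$, the difference is zero and the stated bound is negative. For completeness we record an elementary replacement, which needs no uniformity over $G$.

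\begin{proposition}\label{P1}
For any uniformly bounded classes $D$ and $G$,
\[
\E\,d_I(\hat D,\hat G)-d_I(D,G)\le2\Rad_n(D)+2\sup_{g\in G}\Rad_m(D\circ g).
\]
\end{proposition}

\begin{proof}
For each fixed $g$,
\[
d_I(\hat D,\hat G)\le L(g)+\sup_f(P_n-P)f+\sup_f(Q-Q_m)(f\circ g)+\lambda(Q-Q_m)\bar g.
\]
The last term has mean zero. Symmetrize the two suprema and take the infimum over $g$.
\end{proof}

This direction cannot detect a generator that overfits the latent sample. That requires the opposite direction, which Theorem \ref{T1} includes.

\section{Application in a Two-Layer Network}
We now evaluate $\Gamma$ for two-layer generators and show that the result is optimal. The constants $C,c>0$ depend at most on $k,\alpha,\beta$, which are defined below. In Sections 4.1 and 4.2 they do not depend on $k$. We write $\Lambda=\log(em)$.

\subsection{Formation of Two-Layer Network}
Let the latent space be $[0,1]^k$ and let $s_2:\R\to[0,1]$. The class $G$ consists of the maps whose $d$ coordinates belong to
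\begin{equation}\label{G}
\Big\{z\mapsto r_0+\sum_{i=1}^lr_is_2(v_i\cdot z+b_i):\ l\in\mathbb N,\ \sum_{i=0}^l|r_i|\le V,\ \|v_i\|_1+|b_i|\le V\Big\}.
\end{equation}
This set is convex and symmetric, so it contains $H$. We may take $B=V$.

Let $\Ck$ be the absolutely convex hull of the indicators of open and closed half-spaces of $\R^k$, including $\emptyset$ and $\R^k$. A non-decreasing unit is a mixture of such indicators. On any finite set we thus have $D\subset V\mathcal C_d$, and also $H\subset V\Ck$ if $s_2$ is non-decreasing. In that case the standard bound for VC classes \cite{VW} gives
\begin{equation}\label{vc}
\Rad_n(D)\le CV\sqrt{d/n},\qquad\Rad_m(D\circ g)\le CV\sqrt{d/m},\qquad\Rad_m(H)\le CV\sqrt{k/m}.
\end{equation}
The first two bounds hold for every generator class.

We assume that, for some $A\ge1$ and $0\le\alpha\le\beta\le1$ with $\beta>0$,
\begin{equation}\label{A}
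\kappa(u)\le(Au)^\alpha,\qquad\omega(u)\le(Au)^\beta\qquad(u>0).
\end{equation}
By \eqref{conc}, this covers the following cases.
\begin{itemize}
\item If every $\theta\cdot X$ with $\|\theta\|_1=1$ has density at most $A$, then $(\alpha,\beta)=(0,1)$ is admissible for every $s_1$.
\item If $s_1$ is $\alpha$-H\"older with constant $1$, then $\beta=\alpha$ and $A=V$ are admissible for every $P$.
\item If both conditions hold and $A\ge V$, then $(\alpha,1)$ is admissible.
\end{itemize}
Suppose that $B\ge1$ and $1/m\le\tau^\beta\le1$. Take $\gamma=\tau/A$ in Theorem \ref{T1}. Then $\omega_j\le2(2^j\tau)^\beta$ and $\kappa_j\le2(2^j\tau)^\alpha$, so
\begin{equation}\label{sum}
\Gamma(\tau/A)\le C\tau^\beta\Big(1+\sum_{j=1}^J\big(2^{j(\alpha+\beta)/2}\sqrt{x_j}+2^{j\alpha}x_j\big)\Big),\qquad x_j=\frac{K_j}{m\tau^{\beta-\alpha}}.
\end{equation}

\subsection{Bound for Lipschitz Activation Function}
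A set $Y$ of coordinates is \emph{$t$-shattered} by $F\subset\R^N$ if there are levels $y_i$ such that, for every $\sigma\in\{\pm1\}^Y$, some $f\in F$ has $\sigma_i(f_i-y_i)\ge t$ for all $i\in Y$. The largest size of such a set is $\fat(F,t)$. Put $\Phi_N(w)=w\log^2(e^2+N/w)$ and $\Phi_N(0)=0$. This function is increasing.

\begin{lemma}\label{L:fat}
Let $F\subset\R^N$ be bounded and $1\le r\le2$. If $\fat(F,t)\le(b/t)^r$ for all $t>0$, then $\log\N_\infty(F,t)\le C\Phi_N((b/t)^r)$ for all $t>0$.
\end{lemma}

\begin{proof}
We use the bound of Rudelson and Vershynin \cite[Theorem 4.4]{RV} at a fixed scale. It implies that, with absolute constants, every $F'\subset[-1,1]^N$ satisfies
\[
\log\N_\infty(F',1/2)\le C\Phi_N(\fat(F',c)).
\]
Apply this, after translation and scaling, to the intersection of $F$ with each ball of radius $2t$ in a cover. We get
\[
\log\N_\infty(F,t)\le\log\N_\infty(F,2t)+C\Phi_N((b/t)^r).
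\]
Now iterate, using $\Phi_N(2^{-ir}w)\le C2^{-i}(i+1)^2\Phi_N(w)$.
\end{proof}

\begin{corollary}\label{C:lip}
Assume \eqref{A} with $\alpha+\beta<2$. Let $G$ be any generator class such that, for every $N$, the empirical Rademacher complexity of $H$ on any $N$ points is at most $b/\sqrt N$, where $1\le B\le b$. If $m\ge(Ab\Lambda)^2$, then
\[
\E\,\Err\le CV\sqrt{\frac dn}+CV\Big(\frac{(Ab\Lambda)^2}m\Big)^{\beta/(2+\beta-\alpha)}+\frac{2\lambda b}{\sqrt m}.
\]
For the class \eqref{G} with a $1$-Lipschitz $s_2$, one may take $b=CV^2\sqrt{\log(2k+2)}$.
\end{corollary}

\begin{proof}
On a $t$-shattered set, the empirical Rademacher complexity is at least $t$. Hence $\fat(H,t)\le(b/t)^2$, and Lemma \ref{L:fat} gives $K_j\le C(b\Lambda/u_j)^2$. Define $\tau$ by $\tau^{2+\beta-\alpha}=(Ab\Lambda)^2/m$. Then $x_j\le C4^{-j}$, so \eqref{sum} is at most $C\tau^\beta$. Apply Theorem \ref{T1}. The value of $b$ for \eqref{G} is the usual contraction bound for $\ell_1$-constrained networks \cite{BM}.
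\end{proof}

\begin{remark}
For $(\alpha,\beta)=(0,1)$ the rate is $m^{-1/3}$ up to a logarithm. Under the same hypothesis, the L\'evy distance bound of \cite{KP} gives $m^{-1/4}$. If $s_1$ is also Lipschitz, contraction already gives $m^{-1/2}$, and we claim no improvement in $m$.
\end{remark}

\subsection{Bound for Non-Decreasing Activation Functions}
From now on $k\ge2$ and $p=2k/(k+1)\in[4/3,2)$. Lemma \ref{L:fat} alone would lose a logarithm in the rate. The next lemma confines the number of points to a lower-order term. Related entropy estimates for shallow networks appear in \cite{SX,MaSX}.

\begin{lemma}\label{L:ent}
For $N\ge2$ and $0<t\le1$,
\[
\log\N_\infty(\Ck,t,N)\le C\big(t^{-p}+t^{-1}\log^2N\big).
\]
\end{lemma}

\begin{proof}
We use three known facts.
\begin{itemize}
\item[(a)] A finite set system with shatter function $O(l^k)$ has a $\delta$-net of size $C\delta^{-k}$ in normalized Hamming distance, for $0<\delta\le1$ \cite{Haus}, \cite[Lemma 5.14]{Mat}. This applies to half-spaces on a finite multiset of points of $\R^k$. Dually, it applies to points on a finite multiset of half-spaces.
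\item[(b)] Suppose a subset of the unit ball of a Hilbert space has covering numbers at most $C_0\varepsilon^{-q}$ for $0<\varepsilon\le1$. Then its absolutely convex hull has log covering numbers at most $C(C_0,q)\,\varepsilon^{-2q/(q+2)}$ \cite{Carl}; see also \cite[Theorem 2.6.9]{VW}.
\item[(c)] If $F$ $\varepsilon$-shatters $Y$, then $|Y|$ is at most $8$ times the log covering number of $F$ at radius $\varepsilon/3$ in the normalized $L_2(Y)$ norm. This holds because there are at least $e^{|Y|/8}$ sign vectors at mutual Hamming distance at least $|Y|/4$.
\end{itemize}
Together they give $\fat(\Ck,\varepsilon)\le(C/\varepsilon)^p$. Fix a set $S$ of at most $N$ points.

\emph{Step 1: fixing a metric.} Write $f\in\Ck$ as $\sum_iw_ih_i$, with half-space indicators $h_i$ and $\sum_i|w_i|=1$. Put $\mu=\sum_i|w_i|\delta_{h_i}$ and $\rho_\mu(x,y)=\mu\{h:h(x)\ne h(y)\}$. Then $|f(x)-f(y)|\le\rho_\mu(x,y)$.

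Let $\nu$ be the empirical measure of $l=\lceil16t^{-1}\log N\rceil$ independent draws from $\mu$. If $\rho_\mu(x,y)>t$, Chernoff's bound gives
\[
\Pr\big(\rho_\nu(x,y)<\rho_\mu(x,y)/2\big)\le e^{-lt/8}\le N^{-2}.
\]
So some outcome satisfies
\begin{equation}\label{dom}
\rho_\mu\le2\rho_\nu+t\quad\text{on }S\times S.
\end{equation}
Restricted to $S$, there are at most $(CN^k)^l\le\exp(Ct^{-1}\log^2N)$ possible measures $\nu$. Fix one, and let $F_\nu$ be the set of all $f$ that have a representation satisfying \eqref{dom}. After rescaling $t$, it suffices to cover $F_\nu$ by $e^{Cw}$ balls of radius $Ct$, where $w=t^{-p}$.

\emph{Step 2: a tree on the points.} Put $\delta_j=2^{-j}w^{-1/k}$, so that $\delta_0=t^{2/(k+1)}\ge t$. Let $j_*$ be the last index with $\delta_{j_*}\ge t$. For $0\le j\le j_*$, fact (a) gives a $\delta_j$-net $S_j\subset S$ for $\rho_\nu$ with $|S_j|\le Cw2^{jk}$. For $j\ge1$ and $x\in S_j$, let $\pi_jx$ be a nearest point of $S_{j-1}$. By \eqref{dom},
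\[
\rho_\mu(x,\pi_jx)\le5\delta_j.
\]
Likewise, every $x\in S$ is within $\rho_\mu$-distance $5t$ of its $\rho_\nu$-nearest point in $S_{j_*}$. Thus $f\in F_\nu$ is determined up to $5t$ by its values on $S_0$ and by the vectors
\[
\partial_jf=\big(f(x)-f(\pi_jx)\big)_{x\in S_j},\qquad1\le j\le j_*.
\]
Since $|S_0|\le Cw$, Lemma \ref{L:fat} covers the values on $S_0$ by $e^{Cw}$ balls of radius $t$.

\emph{Step 3: the increments.} Fix $j\ge1$ and a nonempty $Y\subset S_j$. Let $\|\cdot\|$ be the normalized $L_2(Y)$ norm. Apply (a) to the multiset of the points $x$ and $\pi_jx$, for $x\in Y$. It shows that the vectors $\partial_jh$, with $h$ a half-space indicator, have covering numbers at most $C\varepsilon^{-2k}$.

The map $\chi(y)=y/\|y\|^{1/2}$, with $\chi(0)=0$, preserves the unit ball and satisfies $\|\chi(y)-\chi(y')\|\le3\|y-y'\|^{1/2}$. So the vectors $\chi(\partial_jh)$ have covering numbers at most $C\varepsilon^{-4k}$. For $f\in F_\nu$ we have $\partial_jf=\sum_iw_i\|\partial_jh_i\|^{1/2}\chi(\partial_jh_i)$ on $Y$. Jensen's inequality gives
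\[
\sum_i|w_i|\,\|\partial_jh_i\|^{1/2}\le\Big(\sum_i|w_i|\,\|\partial_jh_i\|^2\Big)^{1/4}
=\Big(\frac1{|Y|}\sum_{x\in Y}\rho_\mu(x,\pi_jx)\Big)^{1/4}\le(5\delta_j)^{1/4}.
\]
As $Y$ was arbitrary, (b) and (c) yield
\[
\fat(\partial_jF_\nu,\varepsilon)\le(C\delta_j^{1/4}/\varepsilon)^r,\qquad r=\frac{4k}{2k+1}.
\]
Take $t_j=2^{-j/8}t$. Since $t=w^{-(k+1)/(2k)}$, we have $(\delta_j^{1/4}/t_j)^r=w2^{-jr/8}$. Lemma \ref{L:fat}, with $|S_j|\le Cw2^{jk}$, now gives
\[
\log\N_\infty(\partial_jF_\nu,t_j)\le Cw\,j^22^{-j/8}.
\]
These bounds sum to at most $Cw$, and $\sum_jt_j\le Ct$. The product of the covers is the required cover of $F_\nu$.
\end{proof}

\begin{corollary}\label{C:mono}
Let $s_1,s_2$ be non-decreasing, let $D,G$ be given by \eqref{D} and \eqref{G}, and assume \eqref{A}. Put $a=AV$. For $m\ge a^p$,
\[
\E\,\Err\le CV\Big(\sqrt{\frac dn}+\varrho_m+\frac\lambda{\sqrt m}\Big),\qquad
\varrho_m=\begin{cases}(a^p/m)^{\beta/(p+\beta-\alpha)},&\alpha+\beta<p,\\[2pt](a^p/m)^{1/2}\log(em),&\alpha+\beta\ge p.\end{cases}
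\]
\end{corollary}

\begin{proof}
Since $\omega,\kappa\le1$, condition \eqref{A} remains true when the exponents are lowered. Multiplying both by $p/(\alpha+\beta)$ if necessary, we may assume $\alpha+\beta\le p$. Put
\begin{equation}\label{tau}
\tau=(a^p/m)^{1/(p+\beta-\alpha)},\qquad R=a/\tau,\qquad\text{so that}\quad R^p=m\tau^{\beta-\alpha}.
\end{equation}
Then $1/m\le\tau^\beta\le1$ and $m^{1/3}\le R\le m$. With $\gamma=\tau/A$ we have $V/u_j=2^{-j}R$ and $2^J\le8R$. By Lemma \ref{L:ent}, the numbers $x_j$ in \eqref{sum} satisfy
\[
x_j\le C\big(2^{-jp}+2^{-j}R^{1-p}\Lambda^2\big).
\]
If $\alpha+\beta<p$, fix $q$ with $\max(1,\alpha+\beta)<q<p$. For $j\le J$,
\[
2^{j(q-1)}R^{1-p}\Lambda^2\le CR^{q-p}\Lambda^2\le C.
\]
Hence $x_j\le C2^{-jq}$, and \eqref{sum} is at most $C\tau^\beta=C\varrho_m$.

If $\alpha+\beta=p$, then $\tau^\beta=(a^p/m)^{1/2}$. In this case
\[
\sum_j2^{jp/2}\sqrt{x_j}\le C(J+\Lambda)\le C\Lambda,\qquad\sum_j2^{j\alpha}x_j\le C(1+JR^{1-p}\Lambda^2)\le C,
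\]
so \eqref{sum} is again at most $C\varrho_m$. Theorem \ref{T1} and \eqref{vc} finish the proof.
\end{proof}

\begin{remark}\label{r:comp}
Let $d=1$ and $\lambda=0$, let $Q$ be uniform, and let $s_1(t)=s_2(t)=\one\{t>0\}$. A step function of $z_1$ with small amplitude lies in $G$ and can take any signs on the sample. Hence $\Rad_m(D\circ G)\ge V/2$ for every $m$. Corollary \ref{C:mono} nevertheless gives the rate $m^{-(k+1)/(3k+1)}$ whenever $P$ has a bounded density.

Some condition on $P$ is necessary here. Let $P=\delta_0$, and let $g$ equal $0$ when $z_1$ is the first coordinate of a sample point, and a small positive constant otherwise. Then $g\in G$, $\hat L(g)=0$ and $L(g)=V$.
\end{remark}

\subsection{Lower Bound for Non-Decreasing Activation Functions}
We construct a generator that fits the sample and is wrong between the sample points. Fix $\psi\in C_c^\infty((0,1)^k)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^k$. The next lemma adapts the Sobolev embedding argument of Mao, Siegel and Xu \cite{MSX}. We need a representation that is valid on all of $\R^k$.

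\begin{lemma}\label{L:bump}
Let $\ell\ge1$ be an integer, $I\subset\{0,\dots,\ell-1\}^k$ and $\Psi(y)=\sum_{i\in I}\psi(\ell y-i)$. Then $\Psi$ is a uniform limit on $\R^k$ of finite linear combinations of indicators of open half-spaces, with total absolute weight at most $C\ell^{(k+1)/2}$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $\Psi(y)=\int_{S^{k-1}}\phi_\theta(\theta\cdot y)\,d\theta$, where
\[
\phi_\theta(t)=\frac1{2(2\pi)^k}\int_\R|r|^{k-1}\hat\Psi(r\theta)e^{irt}\,dr.
\]
The function $\phi_\theta$ is real and smooth, and vanishes at infinity. Put $q_\theta(r)=r|r|^{k-1}\hat\Psi(r\theta)$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|\phi_\theta'\|_1^2\le\pi\int(1+t^2)\phi_\theta'(t)^2dt\le C\big(\|q_\theta\|_2^2+\|q_\theta'\|_2^2\big).
\]
Integrating over $\theta$, we obtain
\[
\Big(\int\|\phi_\theta'\|_1d\theta\Big)^2\le C\int_{\R^k}(1+|\xi|)^{k+1}\big(|\hat\Psi|^2+|\nabla\hat\Psi|^2\big)d\xi.
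\]
The functions $\Psi$ and $y_i\Psi$ are supported in the unit cube, and their derivatives of order $j\le k+1$ are bounded by $C\ell^j$. The Sobolev norms satisfy $\|\cdot\|_{H^{(k+1)/2}}^2\le C\|\cdot\|_{L_2}\|\cdot\|_{H^{k+1}}$. So the right side is at most $C\ell^{k+1}$. Therefore
\[
\Psi(y)=\iint\one\{\theta\cdot y>t\}\,\phi_\theta'(t)\,dt\,d\theta
\]
is an integral against a signed measure of total mass at most $C\ell^{(k+1)/2}$. The sets $\{(\theta,t):\theta\cdot y>t\}$, for $y\in\R^k$, form a VC class. Sampling $(\theta,t)$ with density proportional to $|\phi_\theta'(t)|$ and applying the uniform law of large numbers proves the lemma.
\end{proof}

\begin{theorem}\label{T:low}
Let $d=1$ and $\lambda=0$, let $Q$ be uniform on $[0,1]^k$, and let $s_2(t)=\one\{t>0\}$. Suppose $a=AV\ge2$ and $m\ge a^p$, and define $\tau$ by \eqref{tau}. There are $s_1$ and $P$ satisfying \eqref{A}, with $d_I(D,G)=0$, such that for every $n$, with probability at least $3/4$, some $\hat g\in G$ has
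\begin{equation}\label{low}
\hat L(\hat g)\le\frac V{2m}\qquad\text{and}\qquad L(\hat g)\ge cV\tau^\beta.
\end{equation}
If $n$ divides $m$, then $\hat L(\hat g)=0$, so $\hat g$ is an exact empirical minimizer. If $\alpha=0$, one may take $s_1=s_2$ and $P$ independent of $m$.
\end{theorem}

\begin{proof}
Let $c_0=c_0(k)\in(0,1]$ be small. Put $\gamma=c_0\tau/A$ and $\eta=(A\gamma)^\alpha\le1$. Let
\[
s_1(t)=\eta\min\{1,t_+/(V\gamma)\},
\]
or let $s_1=s_2$ if $\alpha=0$. In both cases $s_1=0$ on $(-\infty,0]$, $s_1=\eta$ on $[V\gamma,\infty)$, and $\kappa(u)\le(Au)^\alpha$.

Let $P$ have distribution function $F(x)=\min\{1,(Ax)^\beta/\eta\}$ for $x\ge0$. It is supported in $[0,1/A]$. Since $F$ is concave on $[0,\infty)$, \eqref{conc} gives $\omega(u)\le\eta F(u)\le(Au)^\beta$. Step approximations of $F^{-1}(z_1)$ belong to $G$, so $d_I(D,G)=0$. Put $\varepsilon=F(\gamma)/2=(A\gamma)^{\beta-\alpha}/2$. Then
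\[
\eta\varepsilon\ge c_0\tau^\beta/2,\qquad m\varepsilon\le R^p/2.
\]

\emph{Fitting the sample.} Let $y_i$ be the quantile of $P_n$ of order $(i-\frac12)/m$, for $1\le i\le m$. The empirical distribution function of the $y_i$ is within $1/(2m)$ of that of $P_n$. The two are equal if $n$ divides $m$. The first coordinates of the $Z_i$ are almost surely distinct. Let $g_0$ be a non-decreasing step function of $z_1$, with values $y_1,\dots,y_m$, that takes them in this order at the sample points. Its total outer weight is $y_m\le1/A\le V/2$. As $s_1$ is a mixture of indicators of half-lines, $\hat L(g_0)\le V/(2m)$, and $\hat L(g_0)=0$ if $n$ divides $m$.

Consider the slab $\Sigma=[0,\varepsilon]\times[0,1]^{k-1}$. Suppose that $g_0>2\gamma$ somewhere on $\Sigma$. The unit $x\mapsto s_1(V(x-\gamma))$ then has mean at least $\eta(1-\varepsilon)$ under the law of $g_0(Z)$, and at most $\eta(1-2\varepsilon)$ under $P$. So $L(g_0)\ge V\eta\varepsilon$, and we take $\hat g=g_0$. From now on assume $g_0\le2\gamma$ on $\Sigma$.

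\emph{Perturbing between the sample points.} Let $\ell=\lceil(4R^p)^{1/k}\rceil$. Divide each side of $\Sigma$ into $\ell$ equal parts, obtaining $\ell^k\ge8m\varepsilon$ boxes. By Markov's inequality, with probability at least $3/4$ the slab contains at most $\ell^k/2$ sample points. At least half of the boxes are then empty.

Let $I$ index the empty boxes, and put $h_0(z)=4\gamma\Psi(z_1/\varepsilon,z_2,\dots,z_k)$. This function vanishes at every $Z_i$. It equals $4\gamma$ on a set $\Sigma'\subset\Sigma$ with $Q(\Sigma')\ge2^{-k-1}\varepsilon$.

Put $\zeta=\min\{\gamma/2,V/(8m)\}$. Linear changes of variable preserve half-spaces. So Lemma \ref{L:bump} gives a finite network $h$ with $|h-h_0|\le\zeta$ and total outer weight at most
\[
C\gamma\ell^{(k+1)/2}\le C\gamma R=Cc_0V\le V/4,
\]
provided $c_0$ is small enough. Let $e$ be a step function of $z_1$ with $e(Z_i)=h(Z_i)$ for all $i$, with $|e|\le\zeta$, and with total outer weight at most $2m\zeta\le V/4$. Set
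\[
\hat g=g_0-h+e.
\]
Its total outer weight is at most $V$. The inner weights can be rescaled freely, so $\hat g\in G$. It agrees with $g_0$ on the sample, hence $\hat L(\hat g)=\hat L(g_0)$.

On $\Sigma'$ we have $\hat g\le2\gamma-4\gamma+2\zeta\le-\gamma$. The unit $x\mapsto s_1(V(x+\gamma))$ vanishes at these values and equals $\eta$ on the support of $P$. Therefore $L(\hat g)\ge2^{-k-1}V\eta\varepsilon$, which proves \eqref{low}.
\end{proof}

\begin{corollary}\label{C:sharp}
Let $d=1$, $\lambda=0$, $AV\ge2$ and $m\ge(AV)^p$. Let $\Err^*$ be the supremum of $\E\,\Err$ over all $P,Q$ and all non-decreasing $s_1,s_2$ for which \eqref{A} holds. If $\alpha+\beta<p$, then
\[
\Err^*\asymp V\Big(\frac1{\sqrt n}+\Big(\frac{(AV)^p}m\Big)^{\beta/(p+\beta-\alpha)}\Big),
\]
with constants depending only on $k,\alpha,\beta$. For all $\alpha,\beta$ one has $\Err^*\ge cV(n^{-1/2}+m^{-1/2})$.
\end{corollary}

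\begin{proof}
Take $Q$ and $s_2$ as in Theorem \ref{T:low}. Let $s_1(t)=\min\{1,t_+/V\}$, and let $P$ be uniform on $\{0,1\}$. Then \eqref{A} holds. The generator $g=\one\{z_1>1/2\}$ has $L(g)=0$ and
\[
\E\hat L(g)\ge V\,\E\Big|\frac1n\sum_iX_i-Q_mg\Big|\ge cV(n^{-1/2}+m^{-1/2}).
\]
This proves the last claim. Theorem \ref{T:low} gives $\Err^*\ge cV\tau^\beta-V/(2m)$, and the last claim absorbs the term $V/(2m)$. The upper bound is Corollary \ref{C:mono}.
\end{proof}

\begin{remark}
For bounded densities and arbitrary non-decreasing activations, the exact rate in $m$ is $m^{-(k+1)/(3k+1)}$. It is attained by step activations with uniform data and uniform noise. For arbitrary data and an $\alpha$-H\"older activation with $\alpha<k/(k+1)$, the exact worst-case rate is $m^{-\alpha(k+1)/(2k)}$. A bounded density lowers the smoothness needed for a nearly parametric rate from $k/(k+1)$ to $(k-1)/(k+1)$.

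Since $p\to2$ as $k\to\infty$, the exponent in Corollary \ref{C:lip} cannot be improved under its general Rademacher hypothesis.
\end{remark}

\begin{remark}
Corollary \ref{C:mono} bounds $|d_I(\hat D,\hat G')-d_I(D,G')|$ for every subclass $G'\subset G$. For $\alpha+\beta<p$ it is sharp in this form too. By \eqref{low}, the deterministic subclass $G'=\{g\in G:L(g)\ge cV\tau^\beta\}$ satisfies $d_I(D,G')-d_I(\hat D,\hat G')\ge cV\tau^\beta-V/(2m)$ with probability at least $3/4$.
\end{remark}

\section{Conclusion}
For two-layer discriminators with a non-decreasing activation, the generalization error of the regularized objective is controlled by the entropy of the generator and by two moduli of continuity. It can tend to zero even when the complexity of the composed class does not. For two-layer generators with $k\ge2$, we determined its exact worst-case order in $n$, $m$, $A$ and $V$ when $\alpha+\beta<2k/(k+1)$.

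In the remaining range, our bounds in $m$ differ by a factor $\log m$. We also do not know whether the minimax value over the full class $G$ converges faster than it does over the worst subclass. The objective with a latent code is not treated here.

\end{document}
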